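# On the ultimate convergence rates for line search on quadratics with k-wise independent isotropic directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gelly, Mary and Teytaud proved that drawing a fresh isotropic direction at each step limits the convergence factor to $1-O(1/d)$, for all step sizes. They left open the effect of correlations between epochs. We find the best possible rate when any $k\ge2$ of the directions are independent and uniform. The directions are drawn without feedback, the fitness is a positive definite quadratic in dimension $d\ge3$, and the step is $\omega$ times the exact line search step.

For $\omega=1$ on the sphere function, we compute the best logarithmic progress per step exactly. It is the same for every $k\geq 2$ and is asymptotic to $\ln d/(2d)$, against $1/(2d)$ under full independence. For $\omega\in(0,2)\setminus\{1\}$ the best factor is exactly $|1-\omega|^{1/d}$, and a schedule with $\omega\to1$ gives superlinear convergence. The optimal samplings depend on the quadratic. On the sphere function, for fixed $k$ and $\omega$, they approach their rate after polynomially many steps.

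## 1 Introduction: is it the price of isotropy or of independence?

[8] has shown that if each direction is uniform given the whole past, no step-size rule achieves a factor better than $1-O(1/d)$. Related lower bounds are in [9], and [15] analyses line search along such directions on convex functions. [8] has also shown that dependence *inside* an epoch helps. Later work of that kind includes mirrored orthogonal sampling ([16]) and the extremality of the simplex for Gaussian maxima ([13]). Dependence *between* epochs is raised in the conclusion of [8] and is the subject of this paper.

Some independence must be kept for a lower bound to exist. Indeed, the vectors of a random orthonormal basis are each uniform, and line search along them solves the sphere function in $d$ steps. We call a sequence of unit vectors **$k$-isotropic** if any $k$ of them are independent and uniform. No test involving only $k$ prescribed epochs distinguishes such a sequence from naive sampling.

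Let $d\ge3$, $\omega\in(0,2)$ and $f(x)=x^THx$, with $H$ symmetric positive definite. The directions $v_1,v_2,\dots$ are drawn independently of $X_0$. Epoch $n$ is as follows:

- find the $\sigma_n\in\mathbb R$ that minimizes $f(X_{n-1}+\sigma_nv_n)$;
- set $X_n=X_{n-1}+\omega\sigma_nv_n$.

The progress is $\Delta_n=\frac12\ln(f(X_0)/f(X_n))$. For $H=I$ and independent directions, the best expected progress per step is $\frac12(\psi(\frac d2)-\psi(\frac{d-1}2))\sim\frac1{2d}$, where $\psi$ is the digamma function.

With $u,v$ independent and uniform, define

$$\rho(H,1)=\frac1{d-1}E\left[-\ln\frac{|u^THv|}{\sqrt{f(u)f(v)}}\right],\qquad \rho(H,\omega)=-\frac{\ln|1-\omega|}{d}\quad(\omega\ne1).$$

As $\langle u,v\rangle^2$ has law $\mathrm{Beta}(\frac12,\frac{d-1}2)$,

$$\rho_d:=\rho(I,1)=\frac{\psi(d/2)-\psi(1/2)}{2(d-1)}\sim\frac{\ln d}{2d}.$$

We show that $\rho(H,\omega)$ is the best rate of $k$-isotropic sampling, for every $k\ge2$. So no finite order of independence is enough for the bound of [8]. With exact line search on the sphere, the bound fails by a factor asymptotic to $\ln d$. With slightly shortened steps, it fails by as large a factor as we like.

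The closest results we know concern sums: walks with $k$-wise independent increments can behave unlike ordinary walks ([5, 14]). Our proof borrows four ideas.

- Bounding a rate by a determinant is Kahan's argument for over-relaxation ([10]).
- Equalizing Lyapunov exponents by occasional exchanges of slow and fast directions comes from the theory of linear cocycles ([2, 6]).
- Hiding a group element in a random product is Kilian's randomization ([11]).
- Repairing low-order marginals by a mixture is in the spirit of [1].

The new step is to perform the exchanges by line searches while keeping all $k$-dimensional marginals exactly uniform, at polynomial cost on the sphere function.

Section 2 proves the lower bound. Section 3 gives a simple 2-isotropic sampling whose rate is at least about $\rho_d/2$. Section 4 reaches the bound for all $k$ and deduces superlinear convergence.

## 2 If any two directions are independent

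We first change variables, replacing $X$ by $H^{1/2}X$ and $v$ by $H^{1/2}v/\|H^{1/2}v\|$. An epoch becomes

$$X_n=P(v_n)X_{n-1},\qquad P(v)=I-\omega vv^T,$$

and $\Delta_n=\ln(\|X_0\|/\|X_n\|)$. The uniform law becomes a law $\mu$ whose density is bounded above and away from zero. All proofs use these variables.

If $\omega=1$, let $E(v)=v^\perp$ and $r=d-1$. Otherwise let $E(v)=\mathbb R^d$ and $r=d$. A *word* is a finite sequence $(v_0,\dots,v_m)$ of unit vectors, and its *transfer* is

$$T=P(v_m)\cdots P(v_1):E(v_0)\to E(v_m).$$

We concatenate words by identifying the last vector of one with the first vector of the next, so that transfers multiply.

The transfer of $(v_i,v_{i+1})$ has $r-1$ singular values equal to 1. The remaining one, denoted $e^{-\kappa_i}$, is $|\langle v_i,v_{i+1}\rangle|$ if $\omega=1$ and $|1-\omega|$ otherwise. Write $\chi(T)$ for the logarithm of the condition number. It is subadditive, so

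$$\ln|\det T|=-\sum_i\kappa_i,\qquad\chi(T)\le\sum_i\kappa_i.\tag{1}$$

Under 2-isotropy, $E\kappa_i=r\rho(H,\omega)$.

**Theorem 1 (pairs limit the rate).** *Assume that the directions are 2-isotropic and that $H^{1/2}X_0$ is uniform on the unit sphere. Then*

$$E\Delta_n\le n\rho(H,\omega)+(d-1)\rho_d.$$

*Moreover $\rho(H,1)\le\rho_d$ for every $H$.*

**Proof:** Let $\Pi_n=P(v_n)\cdots P(v_1)$. If $\omega\neq1$, then $\|\Pi_n\|\ge|\det\Pi_n|^{1/d}=|1-\omega|^{n/d}$. If $\omega=1$, then $\Pi_n$ has the same norm as the transfer of $(v_1,\dots,v_n)$, and equation 1 gives

$$\|\Pi_n\|\ge\prod_{i<n}|\langle v_i,v_{i+1}\rangle|^{1/(d-1)}.\tag{2}$$

In both cases $E[-\ln\|\Pi_n\|]\le n\rho(H,\omega)$. Let $u$ be a top right singular vector of $\Pi_n$. It is independent of $X_0$, and $\|X_n\|\ge\|\Pi_n\|\,|\langle u,X_0\rangle|$. Since $E[-\ln|\langle u,X_0\rangle|]=(d-1)\rho_d$, the first claim follows.

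For independent standard Gaussian vectors $x,y$, the conditional law of $x^THy$ given $x$ is $N(0,\|Hx\|^2)$. By Cauchy–Schwarz,

$$(d-1)\rho(H,1)=E\ln\frac{x^THx}{\|Hx\|}-E\ln|x_1|\le E\ln\frac{\|x\|}{|x_1|}=(d-1)\rho_d.\qquad\square$$

**Remark.** Equation 2 holds for all sequences. With exact line search, a rate bounded away from zero as $d\to\infty$ therefore requires consecutive cosines that are exponentially small in $d$, in geometric mean.

## 3 Equiangular frames work

Here $H=I$ and $\omega=1$. Generate the directions in independent blocks of length $d$, each as follows:

- draw $t$, the absolute value of one coordinate of a uniform unit vector;
- take $d$ unit vectors with Gram matrix $(1-t)I+t\mathbf 1\mathbf 1^T$;
- multiply them by independent random signs;
- apply one Haar-distributed orthogonal matrix $U$ to all of them.

**Theorem 2 (a logarithmic gain from the first block).** *This sequence is 2-isotropic. On the sphere function with exact line search, for all $X_0$ and $j$,*

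$$E\|X_{jd}\|^2\le d^{-j/2}\|X_0\|^2.$$

Independent directions give the factor $(1-1/d)^{jd}\approx e^{-j}$ instead.

**Proof:** Two vectors of one block have an $O(d)$-invariant joint law, and their inner product is $t$ times a fair sign. Such a law is determined by the law of the inner product, so the two vectors are independent and uniform.

Signs do not change $P(v)$, so we may ignore them. For the Frobenius norm, with $\Pi_0=I$,

$$\|\Pi_i\|_F^2=\|\Pi_{i-1}\|_F^2-\|P(v_1)\cdots P(v_{i-1})v_i\|^2.$$

Apply $P(v_{i-1}),P(v_{i-2}),\dots$ successively to $v_i$. By induction, after $l$ projections the current vector has inner product $t(1-t)^l$ with each direction still to be applied. The total loss of squared norm is thus at most $\sum_{l\ge0}t^2(1-t)^{2l}=t/(2-t)\le t$.

Hence $\|\Pi_d\|_F^2\le dt$. Averaging over $U$ gives $E\|X_d\|^2\le E[t]\,\|X_0\|^2\le d^{-1/2}\|X_0\|^2$. Independence of the blocks concludes the proof. $\square$

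By Jensen's inequality, the expected progress per step is at least $\ln d/(4d)$ over complete blocks. However, three directions of one block reveal the construction.

## 4 If any k directions are independent

**Theorem 3 (the bound is reached for every $k$).** *Let $d\ge3$, $k\ge2$, $\omega\in(0,2)$, and let $H$ be positive definite. There is a $k$-isotropic sequence, whose law depends on $d,k,\omega,H$, such that for every $X_0\ne0$,*

$$\Delta_n/n\to\rho(H,\omega)\quad\text{almost surely.}$$

*If $H=I$, the law of the whole sequence can be taken $O(d)$-invariant, and there is $C=C(k,\omega)$ such that*

$$P\big(\Delta_n\ge0.99\,n\rho(I,\omega)\big)\ge0.99\quad\text{for every }n\ge d^C.$$

By equation 1, naive sampling already has the right determinant. It is slow because its singular values spread apart. We insert rare words, called connectors, which send the least contracted directions to those about to be contracted most.

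We may assume $k\ge4$. A quantity is *polynomial* if it is at most $d^C$, with $C$ depending only on $k$ and $\omega$. The symbol $|\cdot|$ denotes Euclidean and Frobenius norms.

### 4.1 Words that contract all directions equally

A *brick* is a word $(b_0,\dots,b_r)$ built from $b_0$ and an orthonormal basis $w_1,\dots,w_r$ of $E(b_0)$.

- If $\omega\ne1$, take $b_j=w_j$ and set $\gamma=1-\omega$.
- If $\omega=1$, take $b_j=cb_{j-1}+sw_j$, where $c=d^{-1/2}$ and $s=\sqrt{1-c^2}$, and set $\gamma=c$.

In both cases $|\langle b_i,b_j\rangle|\le d^{-1/2}$ for $1\le i<j\le r$.

**Lemma 1.** *The transfer $T$ of a brick is $\gamma$ times an isometry. If $b_1$ alone moves, with velocity $w_2$, then*

$$T^{-1}\dot T=\begin{cases}-\omega\big(w_2w_1^T+\gamma^{-1}w_1w_2^T\big)&\text{if }\omega\ne1,\\ -s\,w_2w_1^T+(s/c)\,w_2w_2^T&\text{if }\omega=1.\end{cases}$$

**Proof:** We have $\dot P(b_1)=-\omega(w_2b_1^T+b_1w_2^T)$. For $\omega\ne1$, $T=\gamma I$ and $T^{-1}\dot T=P(b_1)^{-1}\dot P(b_1)$, which is the stated matrix.

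For $\omega=1$, let $w_j'=cw_j-sb_{j-1}$. These vectors are orthonormal. The projections before $P(b_j)$ fix $w_j$, then $P(b_j)w_j=cw_j'$, and the later projections fix $w_j'$. Thus $Tw_j=cw_j'$.

Also $P(b_2)b_1=-sw_2'$, and $\langle b_1,x\rangle=s\langle w_1,x\rangle$ for $x\perp b_0$. Therefore $\dot Tx=(-sc\langle w_1,x\rangle+s\langle w_2,x\rangle)w_2'$. Applying $T^{-1}$ gives the formula. $\square$

A *cell* is a concatenation of $\ell$ bricks. Its *interior* consists of all its positions except the first and the last. Consider the linear map that sends velocities of the interior vectors to the traceless part of $T^{-1}\dot T$. The cell is *regular* if this map has a right inverse of norm at most 1 on the traceless matrices.

**Lemma 2.** *There is a polynomial $\ell$ with the following property. For every multiple $m$ of $r\ell$, some concatenation $(b_0,\dots,b_m)$ of regular cells satisfies*

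$$|\langle b_i,b_j\rangle|\le\beta:=d^{-1/2}+2\sqrt{\ln(2m+2)/r}\qquad(i\ne j).$$

**Proof:** Draw the basis of each successive brick from the Haar law. In a cell, the motion of Lemma 1 in the $j$-th brick produces a traceless matrix $Y_j$. The transfer of the earlier bricks is a multiple of an isometry, so the $Y_j$ are independent Haar conjugates of one matrix $Y$.

By Lemma 1, $|Y|$ is polynomial. The symmetric and antisymmetric parts of $Y$ have norms bounded below by a positive constant depending only on $\omega$; for $\omega\neq1$ this uses $|\gamma|<1$.

The traceless symmetric matrices and the antisymmetric matrices are inequivalent irreducible representations of $O(r)$. Schur's lemma gives $E[Y_j\otimes Y_j]\succeq a\,\mathrm{Id}$, with $1/a$ polynomial. The average of the $\ell$ operators $Y_j\otimes Y_j$ has mean squared Frobenius deviation at most $|Y|^4/\ell$.

Take $\ell=\lceil\max(8|Y|^4/a^2,\,2/a)\rceil$. By Markov's inequality, $\sum_jY_j\otimes Y_j\succeq(\ell a/2)\mathrm{Id}\succeq\mathrm{Id}$ with probability at least $1/2$. The $\ell$ velocities are orthonormal, so the cell is then regular.

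Now draw the cells in succession, conditioning each to be regular. Let $i<j$, and consider the brick in which $b_j$ is a non-initial vector. If $b_i$ is also non-initial in that brick, the bound holds.

Otherwise $b_i$ is known before the brick is drawn. Let $b$ be the initial vector of the brick. Before conditioning, the component of $b_j$ in $E(b)$ has a uniform direction, and the other component has norm at most $d^{-1/2}$. A coordinate of a uniform unit vector of $\mathbb R^r$ exceeds $t$ with probability at most $e^{-rt^2/2}$ ([4]). Conditioning at most doubles probabilities, so

$$P\big(|\langle b_i,b_j\rangle|>d^{-1/2}+t\big)\le4e^{-rt^2/2}.$$

A union bound over fewer than $(m+1)^2/2$ pairs finishes the proof. $\square$

### 4.2 A rotation can be hidden

**Lemma 3 (connectors).** *There are polynomial $m$ and $K\geq1$, and a random variable called the key, with the following property. From any $g\in SO(r)$, the key and further independent randomness, one can measurably build a word $(v_0,\dots,v_m)$ such that:*

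*(a) The vectors $v_0,v_m$ and two isometries $J:\mathbb R^r\to E(v_0)$, $J':\mathbb R^r\to E(v_m)$ depend only on the key. The transfer is a nonzero multiple of $J'gJ^T$.*

*(b) Given the key, the law of any $k$ of the vectors does not depend on $g$.*

*(c) Any $j\le k$ of the vectors have a joint density at most $K$ with respect to $j$ independent uniform vectors.*

We call $g$ the *secret* of the connector.

**Proof:** *Step 1: small rotations.* A *link* is a concatenation of $k+1$ regular cells. Perturb its vectors $b_i$ to

$$v_i=\frac{b_i+\xi_i}{|b_i+\xi_i|},\qquad\xi_i\in b_i^\perp.$$

At each end of a brick, fix an isometry $J_i:\mathbb R^r\to E(b_i)$, so that $J_{i+r}=\gamma^{-1}T_{\rm brick}J_i$. If $\omega=1$, let $J_i(\xi_i)$ be $J_i$ followed by the plane rotation taking $b_i$ to $v_i$. Otherwise let $J_i(\xi_i)=J_i$.

A perturbed brick has the matrix $\gamma^{-1}J_{i+r}(\xi_{i+r})^T\,T_{\rm brick}(\xi)\,J_i(\xi_i)$. Let $Z(\xi)$ be the product of these matrices along the link, and put

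$$F(\xi)=\frac{rZ(\xi)}{\operatorname{tr}Z(\xi)}-I,\qquad L=DF(0).$$

Then $F$ is traceless and $F(0)=0$. By regularity, the restriction of $L$ to the interior of any cell has a right inverse of norm at most 1. Call $R$ the one for the first cell.

The matrix of a brick equals $I$ at $\xi=0$. It is $\gamma^{-1}$ times a product of $r+2$ contractions, whose first two derivatives are bounded in operator norm by absolute constants for $|\xi|\le1/2$. On a ball of inverse polynomial radius, each of the $(k+1)\ell$ brick matrices therefore has norm at most $1+1/((k+1)\ell)$. Leibniz's rule then bounds the first two derivatives of $Z$ polynomially. On a smaller such ball, $\operatorname{tr}Z\ge r/2$. So there is a polynomial $A\ge d$, the same for all links, such that

$$\|L\|\le A,\qquad\|DF(\xi)-L\|\le A|\xi|\quad\text{for }|\xi|\le1/A.$$

Put $\varepsilon=1/(600A)$ and $\delta=\varepsilon/(8A^2)$. The map $Q=F-L$ is $\varepsilon$-Lipschitz on the ball of radius $\varepsilon/A$. Let $|\zeta|\le\delta$, and let $z$ be traceless with $|z|\le\delta$. The map

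$$y\mapsto z-L\zeta-Q(\zeta+Ry)$$

is a contraction of the ball $|y|\le\varepsilon/(2A)$ into itself, because $\delta+A\delta+\varepsilon^2/A\le\varepsilon/(2A)$. Its fixed point $y(\zeta,z)$ solves $F(\zeta+Ry)=z$. Subtracting two fixed-point equations gives

$$L(\zeta-\zeta')=0\ \Longrightarrow\ |y(\zeta,z)-y(\zeta',z)|\le2\varepsilon|\zeta-\zeta'|.\tag{3}$$

Every element of $SO(r)$ has a measurably chosen $N$-th root $h$ with $\|h-I\|\le\pi/N$. Fix a polynomial $N$ such that $z(h)=rh/\operatorname{tr}h-I$ has norm at most $\delta$ for all such $h$. Solving $F=z(h)$ makes $Z$ a nonzero multiple of $h$.

*Step 2: sharing the secret.* By Lemma 2, fix a word made of $k+1$ groups of $N$ links. Its length $m$ is polynomial. Choose the $J_i$ consistently along the whole word.

The key is an independent pair $(\zeta,U)$. The matrix $U$ is Haar in $O(d)$. The vector $\zeta\in\bigoplus_{i=0}^mb_i^\perp$ is centered Gaussian with covariance $\tau^2\mathrm{Id}$, conditioned on $|\zeta|\le\delta$, where $\tau^2=\delta^2/(2(m+1)d)$. The conditioning event has probability at least $1/2$.

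Draw $g_0,\dots,g_{k-1}$ independently from the Haar law of $SO(r)$, and define $g_k$ by $g_k\cdots g_0=g$. Any $k$ of these $k+1$ *shares* are independent and Haar.

In each link of group $j$, add to $\zeta$ the correction $Ry$ of Step 1, with $h$ the $N$-th root of $g_j$. The corrections have disjoint supports and avoid the ends of the links. This defines $\xi$, and hence a word. Finally apply $U$ to the word and to its end isometries.

The product of all the matrices $Z$ is a nonzero multiple of $g$, which proves (a). Given the key, each vector depends on at most one share, which proves (b).

*Step 3: bounded densities.* Fix a set $S$ of at most $k$ positions, and let $V_S=\bigoplus_{i\in S}b_i^\perp$. Every link has a cell whose interior avoids $S$.

Given $\eta\in V_S$, extend it by zero. In each link, cancel its image under $L$ by using the right inverse of such a cell. This defines a linear map $\Theta$ such that $(\Theta\eta)_S=\eta$ and $\Theta\eta$ is in the kernel of the map $L$ of every link. A position belongs to at most two links, so $\|\Theta\|\le\sqrt{1+2A^2}\le2A$.

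Fix the shares. Let $\zeta,\zeta'$ lie in the ball of radius $\delta$, with $\zeta-\zeta'=\Theta\eta$. Summing the squares of equation 3 over the links gives

$$|\xi_S-\xi'_S-\eta|\le\sqrt8\,\varepsilon|\Theta\eta|\le|\eta|/100.\tag{4}$$

Let $W\subset V_S$ be a subspace of dimension $q$, and let $\Gamma:V_S\to\mathbb R^q$ be a smooth map. Suppose that

$$|\Gamma(\xi_S)-\Gamma(\xi'_S)|\ge|\eta|/4\tag{5}$$

for all such pairs with $\eta\in W$. We claim that $\Gamma(\xi_S)$ has Lebesgue density at most $2(8A/\tau)^q$.

Indeed, on each translate of $\Theta W$, intersected with the ball, the map $\zeta\mapsto\Gamma(\xi_S)$ has an $8A$-Lipschitz inverse. This inverse multiplies $q$-dimensional volumes by at most $(8A)^q$. The conditional Gaussian density on the translate is at most $\tau^{-q}$. Integrating over the translates and conditioning on the ball proves the claim.

By equation 4, we can take $W=V_S$ and $\Gamma$ the identity. So $(v_i)_{i\in S}$ has a bounded density, and applying $U$ preserves the bound. This proves (c) with a finite $K$, in every dimension.

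*Step 4: $K$ is polynomial.* By Step 3, we may assume that $d$ is large in terms of $k$ and $\omega$. Single vectors are uniform, so let $j=|S|\ge2$ and $q=j(j-1)/2$. As $m$ is polynomial, $\beta=O(\sqrt{\ln d/d})$. The Gram matrix of $(b_i)_{i\in S}$ therefore has its spectrum in $[3/4,5/4]$. Let $(b_i^*)_{i\in S}$ be the dual basis in the span of these vectors.

Take $\Gamma=(\langle v_i,v_l\rangle)_{l<i}$, with indices in $S$. Let $W$ consist of the vectors

$$\eta_i=\sum_{l\in S,\ l<i}t_{il}\,b_l^*,\qquad t\in\mathbb R^q.$$

Then $\eta_i\perp b_i$, $D\Gamma(0)\eta=t$ and $|t|\ge\frac{\sqrt3}2|\eta|$. Also $\|D\Gamma(0)\|\le2$. All the $|\xi_i|$ are at most $1/d$, and in that region $D\Gamma=D\Gamma(0)+O(1/d)$. Equation 4 now gives

$$|\Gamma(\xi_S)-\Gamma(\xi_S')|\ge\Big(\tfrac{\sqrt3}2-\tfrac2{100}-O(1/d)\Big)|\eta|.$$

So equation 5 holds, and the Gram entries have a polynomially bounded Lebesgue density.

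For $j$ independent uniform vectors, the off-diagonal entries of the Gram matrix $G$ have density proportional to $(\det G)^{(d-j-1)/2}$ on the positive definite matrices ([12], Section 5.1). This function is at most 1 and is supported in $[-1,1]^q$. The density is therefore at least $2^{-q}(\det G)^{d/2}$.

On the support of our construction, $|G-I|^2=O(\ln d/d)$. As $G-I$ is traceless and $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we have $\ln\det G\ge-|G-I|^2$. The reference density is thus at least inverse polynomial on that support.

After $U$ is applied, both laws are $O(d)$-invariant. They have the same conditional law given $G$, so their density ratio is that of their Gram entries. This ratio is polynomial. $\square$

### 4.3 Exact isotropy can be restored

Let $\nu$ be the law of a connector with secret $I$. For $|S|\le k$, its marginal on $S$ has a density $f_S\le K'$ with respect to $\mu^{\otimes S}$. Here $K'\geq 1$ is finite, and $K'=K$ if $H=I$.

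**Lemma 4 (fillers).** *Let $p=1/(2(2m+4)^kK')$. There is a law $\nu'$ on words of $m+1$ vectors such that, under $p\nu+(1-p)\nu'$, any $k$ vectors are independent with law $\mu$.*

**Proof:** With $f_\emptyset=1$, set

$$\varphi_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}f_{S'},\qquad\varphi=\sum_{|S|\le k}\varphi_S.$$

The marginals are consistent, so $\varphi_S$ integrates to zero in each variable of $S$. For $|S_0|\le k$, the marginal of $\varphi$ on $S_0$ is therefore $\sum_{S\subset S_0}\varphi_S=f_{S_0}$.

Moreover $|\varphi|\le(m+2)^k2^kK'=1/(2p)$. Hence $(1-p\varphi)/(1-p)$ is a probability density with respect to $\mu^{\otimes(m+1)}$, and it defines a suitable $\nu'$. $\square$

### 4.4 Connectors work

**Proof of Theorem 3:** Cut time into disjoint slots of $m+1$ epochs. Independently for each slot, with probability $p$ declare it a connector and draw its key. Otherwise fill it with a word of law $\nu'$. Let $\mathcal F$ be the $\sigma$-field generated by all these choices. We will choose the secrets as functions of $\mathcal F$, and then complete the connectors independently.

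*Isotropy.* By Lemma 3(b), the conditional law of any $k$ directions given $\mathcal F$ is the same as if all secrets were $I$. In that case the slots are independent and Lemma 4 applies. So any $k$ directions are independent with law $\mu$. In the original variables, this is $k$-isotropy.

*Choice of the secrets.* Let $B_j$ be the transfer from the last vector of connector $j$ to the first vector of connector $j+1$. Let $B_0$ be the transfer from $v_1$ to the first vector of connector 1. By Lemma 3(a), these maps are $\mathcal F$-measurable. They are almost surely invertible, since consecutive directions are almost surely not orthogonal.

Let $T^{(j)}$ be the transfer from $v_1$ to the first vector of connector $j$. Then $T^{(1)}=B_0$ and, up to a nonzero scalar,

$$T^{(j+1)}=B_j\,J'gJ^T\,T^{(j)},$$

where $g,J,J'$ belong to connector $j$.

Choose $g$ so that $J'gJ^T$ maps the left singular vectors of $T^{(j)}$, in decreasing order of singular values, to the right singular vectors of $B_j$, in increasing order. Changing one sign if necessary ensures $g\in SO(r)$. By induction, $T^{(j)}$ is $\mathcal F$-measurable up to a scalar, so this choice can be made $\mathcal F$-measurably.

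Up to a common constant, the logarithms of the singular values of $T^{(j+1)}$ are the termwise sums of a decreasing sequence and an increasing one. The difference of two such sums is a difference between a number in $[0,\chi(T^{(j)})]$ and a number in $[0,\chi(B_j)]$. Therefore

$$\chi(T^{(j+1)})\le\max\big(\chi(T^{(j)}),\chi(B_j)\big)\le\max_{i\le j}\chi(B_i).\tag{6}$$

*The condition number stays small.* Let $T_n$ be the transfer of $(v_1,\dots,v_n)$. Let $\Lambda_n$ be the length of the longest run of fillers beginning in the first $n$ slots. Split $T_n$ at the beginning of the last connector that has started by time $n$, if there is one. Equations 1 and 6 give

$$\chi(T_n)\le2(m+1)(\Lambda_n+2)\max_{i<n}\kappa_i.$$

We have $P(\Lambda_n\ge3\ln n/p)\le n^{-2}$. We also have $P(\kappa_i>x)\le De^{-x}$ for a constant $D$. Indeed, $\kappa_i$ is constant if $\omega\neq1$, and $\langle v_i,v_{i+1}\rangle$ has a bounded density because $d\ge3$. The constant $D$ is polynomial if $H=I$. So, with probability at least $1-2n^{-2}$,

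$$\chi(T_n)\le2(m+1)\Big(\frac{3\ln n}p+2\Big)\ln(Dn^3).\tag{7}$$

By Borel–Cantelli, $\chi(T_n)=O(\ln^2n)$ almost surely.

*The rate.* Almost surely $X_1$ is a nonzero vector of $E(v_1)$, and $X_n=T_nX_1$. Both $\|X_n\|/\|X_1\|$ and $|\det T_n|^{1/r}$ lie between the extreme singular values of $T_n$. Hence

$$\Big|\Delta_n-\Delta_1-\frac1r\sum_{i<n}\kappa_i\Big|\le\chi(T_n).\tag{8}$$

As $k\ge4$, the $\kappa_i$ of even index are pairwise independent, identically distributed and integrable. So are those of odd index. The strong law holds for such sequences ([7]), and so $\Delta_n/n\to E\kappa_1/r=\rho(H,\omega)$ almost surely.

Finally let $H=I$. Then $m$, $1/p$, $D$, $\operatorname{Var}\kappa_1$ and $1/\rho(I,\omega)$ are polynomial. Moreover $\Delta_1\ge0$ and $\operatorname{Var}\sum_{i<n}\kappa_i\le2n\operatorname{Var}\kappa_1$. Equations 7 and 8 and Chebyshev's inequality give the bound for $n\ge d^C$. Applying one independent Haar matrix to the entire sequence makes its law invariant and preserves all these conclusions. $\square$

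**Remark.** Since $\Delta_n\ge0$, Fatou's lemma and Theorem 1 give $E\Delta_n/n\to\rho(H,\omega)$ for the starting law of Theorem 1. So the two theorems match in the same sense of rate.

### 4.5 Shortened steps give superlinearity

The rate $\rho(H,\omega)$ tends to infinity as $\omega\to1$ through values different from 1, although $\rho(H,1)$ is finite. Exact line search destroys one dimension at the first step, and afterwards contracts volume only by a cosine. An almost exact line search contracts volume enormously at every step, and the connectors spread this contraction over all directions.

**Theorem 4 ($k$-isotropy allows superlinearity).** *For every $d\ge3$, $k\geq2$ and positive definite $H$, there are a $k$-isotropic sequence and a deterministic schedule $\omega_n\in(0,1)$, tending to 1, such that for every $X_0\ne0$, $\|X_n\|^{1/n}\to0$ almost surely.*

**Proof:** For $j\ge1$, take independent sequences given by Theorem 3 with $\omega=1-e^{-2jd}$. The rate of sequence $j$ is $2j$. Applying Theorem 3 to a basis of starting points gives an $n_j$ such that, with probability at least $1-2^{-j}$, this sequence satisfies $\|\Pi_n\|\le e^{-jn}$ for all $n\ge n_j$. Almost surely this holds for all large $j$.

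In phase $j$, run the first $N_j$ epochs of sequence $j$, where

$$N_j=\max(n_j,\ n_{j+1},\ N_1+\dots+N_{j-1}).$$

The resulting sequence is $k$-isotropic, and no epoch increases $f$. Let $n$ be the $t$-th epoch of phase $j+1$, with $j$ large. Then $n\le2N_j+t$ and $\Delta_n\ge j\max(N_j,t)\ge jn/3$. $\square$

## 5 Conclusion

On quadratics, the $1-O(1/d)$ barrier needs more than any finite order of independence between epochs. For exact line search on the sphere function there are three regimes:

1. Uniform marginals alone allow termination in $d$ steps.
2. For every finite $k\ge2$, $k$-wise independence allows exactly the rate $\rho_d\sim\ln d/(2d)$.
3. Full independence gives a rate asymptotic to $1/(2d)$.

With shortened steps, $k$-wise independence does not even exclude superlinear convergence.

The samplings of Section 4 mark the limit of the lower bound, and we do not propose them for practical use. They depend on $H$, they are planned ahead in exact arithmetic, and our exponent $C(k,\omega)$ is large. The sampling of Section 3 is simple, but we have analysed it only on the sphere function.

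Two questions remain. We do not know whether the factor $\ln d$ can appear within $O(d)$ steps when $k\ge3$. We also do not know what survives when line search is replaced by the selection and step-size adaptation of an evolution strategy ([3]).
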